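# Error Bounds for Stochastic Generalized Equations with Subanalytic Data: Polynomial and Iterated-Logarithmic Convergence of Sample Average Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for stationary points of sample average two-stage programs are derived from an error bound for a stochastic generalized equation, and that bound is usually assumed. We prove that it holds automatically for a solvable equation on a compact set, provided that the data and the probability density are globally subanalytic and the set-valued integrand is closed and integrably bounded. The bound is of Hölder type. For semialgebraic data, its exponent depends only on the dimensions and on the number and degrees of the defining polynomials. For two-stage programs of this kind with bounded second-stage Karush-Kuhn-Tucker sets and uniformly bounded Lagrangian gradients, a sample of size polynomial in $1/\epsilon$ therefore brings all stationary points, with high probability, within $\epsilon$ of the relaxed stationary set. We also study systems of $k\ge2$ expectation inequalities in $m$ variables, where only the negative part and the smallest element of the integrand are integrably bounded. For these systems an error bound holds with $m+k-2$ nested logarithms, and this number is optimal whenever $k\le m+1$.

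*Key words:* stochastic generalized equation; sample average approximation; error bound; Aumann integral; o-minimal structure

*MSC2020 subject classification:* Primary: 90C15, 49J53; secondary: 90C31, 03C64

## 1. Introduction.

Consider the two-stage stochastic program

$$
\min_{x\in X,\;y(\cdot)}\ \mathbb E[f(x,y(\xi),\xi)]\quad\text{s.t.}\quad g(x,y(\xi),\xi)\le0,\quad h(x,y(\xi),\xi)=0\quad\text{a.s.},\tag{1}
$$

where $X\subset\mathbb R^m$ is compact and convex, $f,g,h$ are continuously differentiable, and $\xi$ is a random vector in $\mathbb R^r$. Given an independent sample $\xi^1,\dots,\xi^N$, the sample average approximation (SAA) of (1) is

$$
\min_{x\in X,\;y^1,\dots,y^N}\ \frac1N\sum_{i=1}^Nf(x,y^i,\xi^i)\quad\text{s.t.}\quad g(x,y^i,\xi^i)\le0,\quad h(x,y^i,\xi^i)=0,\quad i=1,\dots,N.\tag{2}
$$

Without convexity, a nonlinear programming solver can be expected to find only a stationary point of (2). Ralph and Xu [17] showed where such points accumulate. Let $L=f+\lambda^Th+\mu^Tg$, and let $\hat\Phi(x,\xi)$ be the set of gradients $\nabla_xL$ at all Karush-Kuhn-Tucker (KKT) triples $(y,\lambda,\mu)$ of the second-stage problem. Under boundedness assumptions, the first-stage decisions approach the solution set $X^\#$ of the *relaxed* optimality condition

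$$
0\in\mathbb E[\hat\Phi(x,\xi)]+\mathcal N_X(x).\tag{3}
$$

Here $\mathcal N_X$ is the normal cone, and the expectation is Aumann's integral.

To estimate the speed of convergence, one must pass from the residual of (3) to the distance from $X^\#$. Ralph and Xu postulate such an estimate [17, Assumption 6.3]. Their sufficient condition for it is the error bound

$$
d(x,X^\#)\le\alpha\,d\big(0,\mathbb E[\hat\Phi(x,\xi)]+\mathcal N_X(x)\big)^\nu.\tag{4}
$$

The estimate remains a hypothesis even in their example with a nonconvex quadratic second stage.

Later work has clarified the statistical side of the problem. Xu [25] gives exponential bounds at a fixed accuracy. Ruan [19] and Tian and Royset [21, 22] study uniform convergence of subdifferentials, and Le [12] studies graphical stability of set-valued integrals. Quantitative statements about solutions still require a growth or regularity condition, as in Liu et al. [15].

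For a closed semialgebraic mapping, a bound like (4) follows from the Łojasiewicz inequality; see Lee and Pham [13]. Expectations, however, are not semialgebraic. A logarithm already appears in [17, Remark 4.1]. Moreover, the distance to an Aumann integral is a maximum over directions, and maximization turns logarithms into flat functions:

$$
\max_{0<u\le1}\{xu\log(1/u)-u\}=xe^{-1-1/x}\qquad(x>0).
$$

The closest earlier result is that of Bolte et al. [2]. They use integration theorems for subanalytic functions [3, 4] to show that set-valued expectations are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. Definability alone yields only a modulus with an unspecified number of nested logarithms.

This paper shows when the logarithms affect the error bound, and by how much. Throughout, the data and the density are globally subanalytic, the decision set is compact, and the mappings have closed graphs in $x$. The results are as follows.

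(a) Every solvable stochastic generalized equation with an integrably bounded integrand has a Hölder error bound (Theorem 5.1). No continuity, monotonicity, nondegeneracy or genericity is needed. One exponent serves all semialgebraic problems of a given description complexity.

(b) Suppose that the second-stage KKT sets are nonempty and bounded and that $\hat\Phi$ is uniformly bounded. Then the probability that (2) has a stationary point at distance more than $\epsilon$ from $X^\#$ is at most $c_1\exp(-c_3N\epsilon^{2/\nu})$ (Theorem 6.2). For this class of programs, the result removes the error bound, piecewise continuity and Hölder hypotheses of [17, Theorem 6.2].

(c) For solvable systems of $k\ge2$ expectation inequalities under a one-sided integrability condition, an error bound holds with $m+k-2$ nested logarithms (Theorem 5.2). For $k\le m+1$, no smaller number suffices, even with semialgebraic data and a uniform distribution (Theorem 5.3).

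The proofs place a nearly exact solution in a field of formal series and delete its very small terms. The main work is to show that the result is an exact solution. Truncation of series as a tool for $\mathbb R_{\rm an,exp}$ comes from van den Dries et al. [8], and the counting of orders of magnitude follows Wilkie [24]. Integration over non-Archimedean fields was studied by Kaiser [11]. Logarithmic error bounds are known for the exponential cone (Lindstrom et al. [14]), where the exponential is part of the data.

Section 2 collects the cited tools, and §3 sets up the generalized equation. Section 4 proves a Fatou lemma for truncation. Section 5 contains the error bounds, and §6 applies them to SAA.

## 2. Preliminaries.

We write $\|\cdot\|$ for the Euclidean norm and $\|A\|=\sup_{a\in A}\|a\|$. The Euclidean and maximum-norm distances from $x$ to $A$ are $d(x,A)$ and $d_\infty(x,A)$. We put $\mathbb D(A,B)=\sup_{a\in A}d(a,B)$, and $\mathbb H$ is the Pompeiu-Hausdorff distance. Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones. The $j$-fold iterates of $\exp$ and $\log$ are $\exp_j$ and $\log_j$. Integrals without a stated domain are Lebesgue integrals over $I=(0,1)^r$.

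### 2.1. Subanalytic functions and their integrals.

*Subanalytic* always means globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$. This class contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. It is closed under Boolean operations and projections. *Definable* refers to the larger structure $\mathbb R_{\rm an,exp}$. Both structures are o-minimal, so in a definable family of subsets of the line, each set is a union of boundedly many points and intervals [5, 9].

**Proposition 2.1** (Comte et al. [4]). *Let $\phi(a,\xi)$ be subanalytic. The set of $a$ for which $\phi(a,\cdot)$ is integrable is subanalytic. On this set, $\int\phi(a,\xi)\,d\xi$ is a polynomial in subanalytic functions of $a$ and logarithms of positive subanalytic functions of $a$.*

### 2.2. A field of formal series.

We use the field $\mathbb S$ of surreal numbers of countable length, and only through the following properties.

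**Proposition 2.2** (Gonshor [10]; van den Dries and Ehrlich [6]). *There is a divisible ordered multiplicative group $\mathfrak M$ of monomials such that $\mathbb S$ is the ordered field of series $\sum c_{\mathfrak m}\mathfrak m$ with real coefficients and countable, reverse well-ordered support in $\mathfrak M$. Moreover:*

(i) *$\mathbb S$ is an elementary extension of $\mathbb R_{\rm an,exp}$, in which restricted analytic functions act by Taylor expansion;*

(ii) *for $\mathfrak m\in\mathfrak M$, all monomials of $\log\mathfrak m$ exceed $1$;*

(iii) *every countable subset of $\mathbb S$ is bounded.*

By (i), a first-order statement about definable objects holds in $\mathbb R$ if and only if it holds in $\mathbb S$. We call this *transfer*.

A subfield $R$ with $\mathbb R\subset R\subset\mathbb S$ is *analytic* if it is real closed and closed under restricted analytic functions. An *$R$-subanalytic* object is a member of a real subanalytic family, interpreted in $\mathbb S$, whose parameter has coordinates in $R$. Let $v(a)$ be the leading monomial of $a\ne0$, written additively. Then $v(R^\times)$ is a vector space over $\mathbb Q$.

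**Proposition 2.3** (van den Dries et al. [7, §§2–3]). *An analytic subfield $R$ is an elementary substructure of $\mathbb S$ in the language of $\mathbb R_{\rm an}$. If $R'$ is the analytic subfield generated by $R$ and one further element, then $v(R'^\times)/v(R^\times)$ has dimension at most one.*

**Lemma 2.1.** *Let $R$ be an analytic subfield, and let $\phi\ge0$ be an $R$-subanalytic function of one variable. Suppose that $M_0>1$ and $v(M_0)\notin v(R^\times)$. Then $M_0$ lies in an interval $(B_1,B_2)$, with $1\le B_1\in R$ and $B_2\in R\cup\{\infty\}$, on which either $\phi=0$ or*

$$
\tfrac12cM^{-q}<\phi(M)<2cM^{-q}\tag{5}
$$

*for some $0<c\in R$ and $q\in\mathbb Q$.*

*Proof.* If $\phi(M_0)>0$, Proposition 2.3 gives $v(\phi(M_0))=v(c)-qv(M_0)$ for some such $c$ and $q$. After multiplying $c$ by a real number, we obtain (5) at $M_0$. The set of $M>1$ satisfying (5) is a finite union of points of $R$ and intervals with endpoints in $R\cup\{\infty\}$. The same is true of the set where $\phi(M)=0$. Since $M_0\notin R$, it lies inside one of the intervals. □

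An $\mathbb S$-subanalytic function $\phi(a,\cdot)$ is called *integrable* if $a$ belongs to the integrability set of Proposition 2.1. Its integral is the value at $a$ of the definable function $a\mapsto\int\phi(a,\cdot)$. By transfer, this value does not depend on the family used, and the usual identities and inequalities for integrals remain valid. Volumes are defined in the same way.

## 3. Stochastic generalized equations with subanalytic data.

We study the inclusion

$$
0\in\mathbb E[\Gamma(x,\xi)]+G(x),\qquad x\in X,\tag{6}
$$

where the values of $\Gamma$ and $G$ are subsets of $\mathbb R^k$. Its solution set is $X^*$, and its residual is

$$
\operatorname{res}(x)=d_\infty\big(0,\mathbb E[\Gamma(x,\xi)]+G(x)\big).
$$

**Assumption 3.1.** *The set $X\subset\mathbb R^m$, the mappings $\Gamma$ and $G$, and the density of $\xi$ are subanalytic. The set $X$ is compact, and $X^*\ne\varnothing$. The mappings $G$ and, for almost all $\xi$, $\Gamma(\cdot,\xi)$ have nonempty values and closed graphs over $X$.*

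Uniform distributions on semialgebraic sets, rational densities, and Gaussian densities truncated to bounded semialgebraic sets all qualify.

We impose one of two further conditions. In each, $\kappa$ is an integrable function, and the bounds hold for almost all $\xi$, simultaneously for all $x\in X$.

**Condition (B).** $\|\Gamma(x,\xi)\|\le\kappa(\xi)$.

**Condition (L).** $G\equiv\mathbb R^k_+$, $\ \Gamma(x,\xi)\subset-\kappa(\xi)\mathbf 1+\mathbb R^k_+$, and $d(0,\Gamma(x,\xi))\le\kappa(\xi)$.

Condition (B) is the setting of [17]. Condition (L) arises when a recourse policy must satisfy $k$ expectation inequalities, with $\Gamma(x,\xi)$ the set of attainable cost vectors.

### 3.1. A normal form.

Map $\mathbb R^r$ onto $I$ by a semialgebraic diffeomorphism, and multiply $\Gamma$ by the resulting density. Expectations then become integrals over $I$.

The least possible bound $\kappa(\xi)$ is subanalytic. Redefine $\Gamma$ as $\{0\}$ where the density vanishes, and also on the subanalytic null set where that bound is infinite or where nonemptiness or closedness fails. Adding $1$ to the bound, we may assume that $\kappa\ge1$ is subanalytic and that the hypotheses hold for every $\xi\in I$. These changes can be made uniformly in a subanalytic family of problems. We use this normal form through §5.2.

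Under (B), put

$$
C=\operatorname{conv}\Gamma,\qquad F(x)=\mathbb E[\Gamma(x,\xi)],\qquad U=\{u:\|u\|_1\le1\}.
$$

Under (L), put

$$
C=\operatorname{conv}\Gamma+\mathbb R^k_+,\qquad F(x)=\mathbb E[\Gamma(x,\xi)]+\mathbb R^k_+,\qquad U=\{u\ge0:\|u\|_1=1\}.
$$

By Carathéodory's theorem, $C$ is subanalytic and $C(\cdot,\xi)$ has a closed graph. To check closedness under (L), pass to a subsequence along which the convex weights converge. Points with a positive limiting weight stay bounded, because all terms are bounded below. The remaining terms contribute a nonnegative vector in the limit.

The set $F(x)$ is convex and closed. Convexity, and closedness under (B), are in Aumann [1]. Closedness under (L) follows from Schmeidler's multidimensional Fatou lemma [20]. Interchanging infimum and integral [18, Theorem 14.60] gives

$$
\Sigma(x,u):=\inf_{p\in F(x)}u^Tp=\int\inf_{c\in C(x,\xi)}u^Tc\;d\xi,\qquad u\in U,
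$$

and the integrand is bounded in absolute value by $\kappa$. Define

$$
\rho(x,p)=\max_{u\in U}\{\Sigma(x,u)-u^Tp\}.
$$

By separation,

$$
d_\infty(p,F(x))=\max\{\rho(x,p),0\}.\tag{7}
$$

Thus $F$, $\operatorname{res}$ and $X^*$ are definable, as in [2]. Also, $\int s\in F(x)$ for every integrable selection $s$ of $C(x,\cdot)$.

### 3.2. A finite-dimensional family of selections.

For $u\in\mathbb R^k$ and $T>0$, let $s_{x,u,T}(\xi)$ be the Euclidean projection of $-T\kappa(\xi)u$ onto $C(x,\xi)$. This is a subanalytic family of selections. They are integrable because $\|s_{x,u,T}\|\le(2T\|u\|+1)\kappa$.

**Lemma 3.1.** *Let $x\in X$, $p\in\mathbb R^k$ and $\delta>0$. For every sufficiently large $T$, there is $u\in U$ such that*

$$
\max_{u'\in U}\ u'^T\Big(\int s_{x,u,T}-p\Big)\le\rho(x,p)+\delta.
$$

*Proof.* The function

$$
\Sigma_T(u)=\int\min_{c\in C(x,\xi)}\Big\{u^Tc+\frac{\|c\|^2}{2T\kappa(\xi)}\Big\}d\xi
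$$

is finite and concave. The minimum is attained only at $s_{x,u,T}(\xi)$, so dominated convergence gives $\nabla\Sigma_T(u)=\int s_{x,u,T}$. Let $u$ maximize $\Sigma_T(u)-u^Tp$ over $U$. For every $u'\in U$,

$$
u'^T\Big(\int s_{x,u,T}-p\Big)\le u^T\Big(\int s_{x,u,T}-p\Big)\le\Sigma_T(u)-u^Tp.
$$

As $T\to\infty$, the continuous functions $\Sigma_T$ decrease to $\Sigma(x,\cdot)$ on the compact set $U$. Hence the maximum on the right decreases to $\rho(x,p)$. □

The statement of Lemma 3.1 is first order, so it also holds in $\mathbb S$.

## 4. Truncation of expectations.

### 4.1. A subanalytic substitute for volume.

Volume is not a subanalytic function of parameters. The next lemma replaces it by one, at an arbitrarily small loss in the exponent.

**Lemma 4.1.** *For every subanalytic family of sets $A_a\subset I$, there is a subanalytic function $V\ge0$ such that*

$$
V(a)\le\operatorname{vol}A_a\le(1-\beta)^{-r}V(a)^\beta\qquad\text{for all }\beta\in(0,1).\tag{8}
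$$

*Proof.* Let $V_r$ be the indicator of $A_a$, and define successively

$$
V_{i-1}(\xi_1,\dots,\xi_{i-1})=\sup_{t>0}\ t\cdot\operatorname{length}\{\xi_i\in(0,1):V_i(\xi_1,\dots,\xi_i)>t\}.\tag{9}
$$

These functions take values in $[0,1]$. They are subanalytic jointly with $a$, since each length is a finite sum of differences of endpoints. Markov's inequality gives $V_{i-1}\le\int_0^1V_i\,d\xi_i$. In the other direction,

$$
\int_0^1V_i^\beta\,d\xi_i\le\int_0^\infty\beta t^{\beta-1}\min\{1,V_{i-1}/t\}\,dt=\frac{V_{i-1}^\beta}{1-\beta}.
$$

Iterate both inequalities and take $V=V_0$. □

### 4.2. The truncation map.

Fix a convex subring $\mathcal O$ with $\mathbb R\subset\mathcal O\ne\mathbb S$. Its maximal ideal $\mathfrak o$ consists of $0$ and the reciprocals of elements outside $\mathcal O$. Let $K$ be the set of series all of whose monomials belong to $\mathcal O\setminus\mathfrak o$. For $a\in\mathcal O$, let $\tau a\in K$ be obtained by deleting the terms of $a$ that lie in $\mathfrak o$.

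Then $\mathcal O=K\oplus\mathfrak o$, and $\tau$ is additive and nondecreasing. An element lies in $\mathfrak o$ exactly when its absolute value is smaller than every positive element of $K$. We apply $\tau$ to vectors componentwise.

**Lemma 4.2.** *The set $K$ is an analytic subfield, and the following hold.*

(i) *The integral of an integrable $K$-subanalytic function belongs to $K$.*

(ii) *If $Z$ is a closed $K$-subanalytic set and $z\in Z$ has coordinates in $\mathcal O$, then $\tau z\in Z$.*

(iii) *If $A\subset\mathbb S^l$ is $\mathbb S$-subanalytic, then some $K$-subanalytic set has the same points in $K^l$ as $A$.*

(iv) *If $A\subset I$ is $\mathbb S$-subanalytic and $A\cap K^r=\varnothing$, then $\operatorname{vol}A\in\mathfrak o$.*

*Proof.* The monomials of $K$ form a divisible group. Hence $K$ is a real closed field of series and is preserved by Taylor expansion.

*Part* (i). By Proposition 2.1, it suffices to show that $K$ is closed under logarithms. Write $0<a\in K$ as $c\mathfrak m(1+\delta)$, with $c$ real and $\delta\in K$ infinitesimal. Both $\log c$ and $\log(1+\delta)$ belong to $K$. By Proposition 2.2(ii), each monomial of $\log\mathfrak m$ lies between $1$ and a real multiple of $\max\{\mathfrak m,1/\mathfrak m\}$. Thus $\log\mathfrak m\in K$.

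*Part* (ii). The distance $d(\tau z,Z)$ belongs to $K$ by Proposition 2.3. It also belongs to $\mathfrak o$, so it is zero.

*Part* (iii). Every element of $\mathbb S$ bounded by an element of $K$ differs from some element of $K$ by less than every positive element of $K$. For elementary extensions of o-minimal structures with this property, (iii) is the theorem of Marker and Steinhorn [16].

*Part* (iv). Suppose that $\operatorname{vol}A\notin\mathfrak o$. Then $V_0\notin\mathfrak o$ by (8). Assume that $\xi_1,\dots,\xi_{i-1}\in K$ have been chosen with $W=V_{i-1}(\xi_1,\dots,\xi_{i-1})\notin\mathfrak o$. By (9), there is $t\ge W/2$ such that $\{\xi_i:V_i>t\}$ has length at least $W/2$. One of its finitely many intervals has length outside $\mathfrak o$. That interval contains the truncation of its midpoint, which we take as $\xi_i$. After $r$ steps we obtain a point of $A\cap K^r$. □

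### 4.3. A Fatou lemma for truncation.

**Definition 4.1.** An $\mathbb S$-subanalytic function $w\ge0$ on $I$ is *moderate* if there are $B\in\mathcal O$ and a rational number $q>1$ such that

$$
\operatorname{vol}\{w>M\}\le BM^{-q}\tag{10}
$$

for all positive $M\in K$.

**Lemma 4.3.** *Let $w\ge0$ be $K$-subanalytic. Then $w$ is moderate if and only if it is integrable. In that case, $\int_Aw\in\mathfrak o$ for every $\mathbb S$-subanalytic set $A\subset I$ with $\operatorname{vol}A\in\mathfrak o$.*

*Proof.* Let $V(M)$ be given by Lemma 4.1 for the sets $\{w>M\}$. Apply Lemma 2.1 with $R=K$ and $M_0\notin\mathcal O$. On an interval $(B_1,\infty)$ with $B_1\in K$, either $V=0$ or $V$ satisfies (5) with $c\in K$.

In the second case, each of the two hypotheses forces $q>1$. If $w$ is moderate, this follows by comparing (5) with (10) for large $M\in K$. If $w$ is integrable and $q\le1$, then $\int w\ge\frac c2\log(M/B_1)$ for all $M>B_1$ in $\mathbb S$, which is impossible.

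Now use (8) with a rational $\beta$ close to $1$. It gives (10), with new constants, for *all* positive $M\in\mathbb S$. Thus $w$ is both moderate and integrable. Integrating the bound $\operatorname{vol}(A\cap\{w>M\})\le\min\{\operatorname{vol}A,BM^{-q}\}$ gives

$$
\int_Aw\le\frac q{q-1}B^{1/q}(\operatorname{vol}A)^{1-1/q}\in\mathfrak o.\qquad\square
$$

The next proposition is the main technical result. In it, the problem may be a member of a subanalytic family whose parameter lies in $K$, with the hypotheses interpreted in $\mathbb S$.

**Proposition 4.1.** *Let $X$, $C$ and $\kappa$ be $K$-subanalytic and as in §3.1. Let $x\in X$, and let $s$ be an integrable $\mathbb S$-subanalytic selection of $C(x,\cdot)$. Suppose that $\|s\|$ is moderate and $\int s\in\mathcal O^k$. Then $\tau x\in X$ and*

$$
\tau\Big(\int s\Big)\in F(\tau x).
$$

*Proof.* The set $X$ is closed and is bounded by an element of $K$. Hence $\tau x\in X$ by Lemma 4.2(ii).

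*Step 1: a truncated selection.* For $\xi\in I\cap K^r$, put $s^0(\xi)=\tau s(\xi)$ if $s(\xi)\in\mathcal O^k$. Otherwise let $s^0(\xi)$ be the point of $C(\tau x,\xi)$ nearest to zero. The graph of $C(\cdot,\xi)$ is closed, so Lemma 4.2(ii) gives $s^0(\xi)\in C(\tau x,\xi)$.

Apply Lemma 4.2(iii) to the set $\{(\xi,p,\delta):\|s(\xi)-p\|<\delta\}$, and quantify over $p$ and $\delta$ in $K$. This shows that $s^0$ is the restriction of a $K$-subanalytic function. It also shows that the points $\xi\in I\cap K^r$ with $s(\xi)\notin\mathcal O^k$ are the $K$-points of a $K$-subanalytic set $D\subset I$. By Proposition 2.3, the extended function $s^0$ is a selection of $C(\tau x,\cdot)$ over $\mathbb S$.

*Step 2: closeness in measure.* For $0<M\in K$, the set $D\cap\{\|s\|\le M\}$ has no point in $K^r$. Lemma 4.2(iv) and (10) show that $\operatorname{vol}D$ exceeds $BM^{-q}$ by at most an element of $\mathfrak o$. Since $M$ is arbitrary, $\operatorname{vol}D\in\mathfrak o$.

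For $0<\delta\in K$, let $A_\delta=\{\|s-s^0\|>\delta\}$. The set $A_\delta\setminus D$ has no point in $K^r$, so $\operatorname{vol}A_\delta\in\mathfrak o$. Moreover,

$$
\{\|s^0\|>2M\}\subset\{\|s\|>M\}\cup A_M.
$$

Thus $\|s^0\|$ is moderate, and it is integrable by Lemma 4.3.

*Step 3: comparison of integrals.* Each component satisfies $s_i\ge-\kappa$. Therefore

$$
\int s_i^0\le\int s_i+\delta+\int_{A_\delta}(\|s^0\|+\kappa).
$$

The last term belongs to $\mathfrak o$ by Lemma 4.3. The left side belongs to $K$ by Lemma 4.2(i). Apply $\tau$ and let $\delta$ range over the positive elements of $K$. We obtain

$$
\int s^0\le\tau\Big(\int s\Big),\qquad\text{while}\qquad\int s^0\in F(\tau x).
$$

Under (L), the result follows because $F(\tau x)+\mathbb R^k_+=F(\tau x)$. Under (B), the same estimate applies to $-s$ and $-s^0$, so the two vectors are equal. □

## 5. Error bounds.

### 5.1. Integrably bounded mappings.

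**Theorem 5.1** (Hölder error bound). *Under Assumption 3.1 and Condition* (B), *there are $\alpha,\nu>0$ such that*

$$
d(x,X^*)\le\alpha\operatorname{res}(x)^\nu\qquad\text{for all }x\in X.\tag{11}
$$

*In a subanalytic family of problems, one exponent $\nu$ serves all members that satisfy these hypotheses. In particular, if $X$, $\Gamma$, $G$ and the density are semialgebraic, then $\nu$ can be chosen to depend only on $m$, $k$, $r$ and the number and degrees of the polynomials describing them.*

*Proof.* Consider a family with parameter $\theta$. The set $\Theta$ of parameters for which the hypotheses hold is definable. We claim that there is a real $\gamma>0$ such that, for every $\theta\in\Theta$ and all sufficiently small $\epsilon>0$,

$$
\operatorname{res}(x)\le\epsilon^\gamma\quad\Longrightarrow\quad d(x,X^*)\le\epsilon.
$$

Since $X$ is bounded, the claim gives (11) with $\nu=1/\gamma$.

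Suppose that the claim fails. Then for every $\gamma>0$ there is $\theta\in\Theta$ such that, for arbitrarily small $\epsilon$, some $x\in X$ satisfies

$$
\operatorname{res}(x)\le\epsilon^\gamma,\qquad d(x,X^*)>\epsilon.\tag{12}
$$

This is a first-order statement in $\mathbb R_{\rm an,exp}$. Transfer it to $\mathbb S$, take $\gamma$ infinite, and fix a corresponding $\theta$. By Proposition 2.2(iii), we can choose $\epsilon$ and $x$ in (12) so that $\epsilon$ is infinitesimal and all monomials of $\theta$ lie in $[\epsilon,1/\epsilon]$. Put

$$
\mathcal O=\{a:|a|\le\epsilon^{-n}\text{ for some }n\in\mathbb N\}.
$$

The data are then $K$-subanalytic. Also, $\epsilon^\gamma\in\mathfrak o$ and $\epsilon\notin\mathfrak o$.

Choose $z\in G(x)$ with $d_\infty(-z,F(x))\le2\epsilon^\gamma$. Lemma 3.1 and (7) give a selection $s$ of $C(x,\cdot)$ with $\int s+z\in\mathfrak o^k$. Since $\|s\|\le\kappa$, Lemma 4.3 shows that $\|s\|$ is moderate. Since $\int\kappa\in K$, both $\int s$ and $z$ belong to $\mathcal O^k$.

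Proposition 4.1 now gives $-\tau z\in F(\tau x)$, and Lemma 4.2(ii) gives $\tau z\in G(\tau x)$. Thus $\tau x\in X^*$. Consequently $d(x,X^*)\in\mathfrak o$, contrary to (12).

The last assertion follows because the semialgebraic sets with a bounded description form a single semialgebraic family. □

### 5.2. Mappings that are bounded below.

Under (L), the selection $s$ need not be moderate. A linear program shows the effect. Let $\xi$ be uniform on $(0,1)$, fix $x>0$, and minimize $\mathbb E[\max\{x-\xi y(\xi),0\}]$ subject to $y\ge0$ and $\mathbb E[y]\le1$. The optimal policy equals $x/\xi$ for $\xi\ge e^{-1/x}$ and vanishes elsewhere. The optimal value is $xe^{-1/x}$.

The proof below shows that each failure of moderation requires a new order of magnitude among the parameters of $s$. Lemma 3.1 limits the number of these parameters.

**Theorem 5.2** (Iterated-logarithmic error bound). *Let Assumption 3.1 and Condition* (L) *hold, with $k\ge2$, and put $\ell=m+k-2$. There are $\nu,t_0>0$ such that*

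$$
d(x,X^*)\le\Big(\log_\ell\frac1{\operatorname{res}(x)}\Big)^{-\nu}\qquad\text{whenever }x\in X\text{ and }0<\operatorname{res}(x)\le t_0.
$$

*Proof.* Suppose not. By transfer, there are an infinite $\gamma$, an infinitesimal $\epsilon>0$ and a point $x\in X$ with

$$
\operatorname{res}(x)\le t:=1/\exp_\ell(\epsilon^{-\gamma}),\qquad d(x,X^*)>\epsilon.
$$

Let $\mathcal O_{-1}$ be the ring of finite elements of $\mathbb S$. For $j\ge0$, put

$$
\mathcal O_j=\{a:|a|\le\exp_j(\epsilon^{-n})\text{ for some }n\in\mathbb N\}.
$$

These convex subrings increase strictly, and $\exp(\mathcal O_{j-1})\subset\mathcal O_j$. Their maximal ideals $\mathfrak o_j$ decrease, and $t\in\mathfrak o_\ell$.

*Step 1: a selection with few parameters.* By Lemma 3.1, there are $T\notin\mathcal O_{\ell+1}$ and $u\in U$ such that $s=s_{x,u,T}$ satisfies $\int s\le2t\mathbf 1$. Since $s\ge-\kappa\mathbf 1$, we have $\int\|s\|\le W$ for some real $W>0$.

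Let $R$ be the analytic subfield generated by $x$, $u$ and $T$. The coordinates of $u$ sum to one, so $R$ has $m+k=\ell+2$ generators. By Proposition 2.3,

$$
\dim_{\mathbb Q}v(R^\times)\le\ell+2.\tag{13}
$$

*Step 2: an unused scale.* There is $i\in\{0,\dots,\ell+1\}$ such that

$$
R\cap\mathcal O_i=R\cap\mathcal O_{i-1}.\tag{14}
$$

Otherwise, choose a positive element of $R\cap(\mathcal O_i\setminus\mathcal O_{i-1})$ for each $i$, and append $T$. This gives $\ell+3$ infinite elements of $R$, each larger than every integer power of its predecessor. Their leading monomials are independent over $\mathbb Q$, contrary to (13).

*Step 3: a tail bound at that scale.* Let $V(M)$ be given by Lemma 4.1 for the sets $\{\|s\|>M\}$. Take a positive $M_0\in\mathcal O_i\setminus\mathcal O_{i-1}$. By (14), $v(M_0)\notin v(R^\times)$, so Lemma 2.1 applies to $V$. Again by (14), the resulting endpoints satisfy $B_1\in\mathcal O_{i-1}$ and $B_2\notin\mathcal O_i$.

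If $V=0$ on $(B_1,B_2)$, or if (5) holds with $c\in\mathfrak o_i$, then $V(M)\le M^{-2}$ for $B_1<M\in\mathcal O_i$.

In the remaining case, $1/c\in\mathcal O_i$. Also $c\in\mathcal O_i$, because $V(M_0)\le1$. By (14), both $c$ and $1/c$ belong to $\mathcal O_{i-1}$. Hence $M_1=B_1\exp(4W/c)$ belongs to $\mathcal O_i$, and so $M_1<B_2$. If $q\le1$, then

$$
W\ge\int\|s\|\ge\frac c2\log\frac{M_1}{B_1}=2W,
$$

which is impossible. Thus $q>1$.

In every case, (8) with a rational $\beta$ close to $1$ gives $B\in\mathcal O_{i-1}$ and a rational $q'>1$ such that

$$
\operatorname{vol}\{\|s\|>M\}\le BM^{-q'}\qquad\text{for }0<M\in\mathcal O_i.\tag{15}
$$

The range $M\le B_1$ is covered by taking $B\ge B_1^{q'}$.

*Step 4: truncation.* Put $j=\min\{i,\ell\}$, so that $\mathcal O_{i-1}\subset\mathcal O_j\subset\mathcal O_i$. By (15), $\|s\|$ is moderate for $\mathcal O=\mathcal O_j$. Proposition 4.1 gives $\tau(\int s)\in F(\tau x)$. Since $t\in\mathfrak o_\ell\subset\mathfrak o_j$, we also have $\tau(\int s)\le0$. Hence $0\in F(\tau x)$, that is, $\tau x\in X^*$. But $\|x-\tau x\|\in\mathfrak o_j$ is smaller than $\epsilon$, a contradiction. □

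### 5.3. The number of logarithms is sharp.

Define the modulus of (6) by

$$
\psi(t)=\sup\{d(x,X^*):x\in X,\ \operatorname{res}(x)\le t\}.
$$

**Theorem 5.3.** *Let $2\le k\le m+1$ and $\ell=m+k-2$. Let $X=[0,1]^m$, and let $\xi$ be uniform on $(0,1)^4$. There is a compact-valued semialgebraic mapping $\Gamma$ satisfying Assumption 3.1 and Condition* (L), *with constant $\kappa$, for which $X^*=\{0\}$ and*

$$
\psi(t)\ge\frac1{1+\log_\ell(1/t)}\qquad\text{for all sufficiently small }t>0.
$$

*Proof.* Put $n=k-2\le m-1$. For $i=1,\dots,n$ and $\zeta\in(0,1)$, define

$$
\chi_i(x,\zeta)=x_{i+1}^2\Big(\frac{x_i}{\zeta+x_{i+1}}-1\Big),\qquad e_i(x)=\int_0^1\chi_i(x,\zeta)\,d\zeta.
$$

Then $|\chi_i|\le1$. With $\Lambda(b)=\log(1+1/b)$, we have $e_i=x_{i+1}^2(x_i\Lambda(x_{i+1})-1)$ whenever $x_{i+1}>0$.

The recourse variables are $y\in[0,1]^n$ and $\pi\in[0,1]$. Write $(z_1,\dots,z_{\ell+1})=(x,y,0)$. Let $\Gamma(x,\xi)$ be the set of all vectors $(c_1,\dots,c_k)$ given by

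$$
\begin{aligned}
c_i&=\chi_i(x,\xi_1)\chi_i(x,\xi_2)-y_i,\qquad i=1,\dots,n,\\
c_{n+1}&=\pi+\sum_{i=1}^n\Big(y_i^2-\prod_{j=1}^4\chi_i(x,\xi_j)\Big),\\
c_{n+2}&=(1-\pi)\sum_{i=1}^\ell\frac{z_i}{\xi_1+z_{i+1}}-2\ell.
\end{aligned}
$$

For each $\xi$, the graph of $\Gamma(\cdot,\xi)$ is compact. All components are uniformly bounded below, and $\pi=1$ gives uniformly bounded elements. Thus (L) holds with a constant $\kappa$.

*Exact solutions.* The point $x=0$ is a solution, with $y=0$ and $\pi=0$. Conversely, suppose that a measurable policy satisfies $\mathbb E[c]\le0$ at $x$. Then

$$
\mathbb E[y_i]\ge e_i^2,\qquad\mathbb E[\pi]+\sum_{i=1}^n\big(\mathbb E[y_i^2]-e_i^4\big)\le0.
$$

Jensen's inequality forces $\pi=0$ and $y_i=e_i^2$ almost surely, so $z$ is deterministic. Since $1/\xi_1$ is not integrable, the last inequality $\mathbb E[c_{n+2}]\le0$ shows that $z_{i+1}=0$ implies $z_i=0$. As $z_{\ell+1}=0$, we obtain $x=0$.

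*Approximate solutions.* The function $\varphi(a)=1/(e^{1/a}-1)$ is increasing and satisfies $a\Lambda(\varphi(a))=1$. For small $\epsilon>0$, put

$$
a_1=b_1=\epsilon,\qquad a_{i+1}=\varphi(a_i),\qquad b_{i+1}=\varphi(b_i/2).
$$

Both sequences decrease. By induction,

$$
1/a_{i+1}-1\ge\exp_i(1/\epsilon-1),\qquad3/b_{i+1}\le\exp_i(3/\epsilon).\tag{16}
$$

In particular, $a_{m+1}\le b_m^4$ for small $\epsilon$.

Set $x_1=\epsilon$, and suppose that $x_i\in[b_i,a_i]$ has been chosen for some $i<m$. As $x_{i+1}$ decreases from $\varphi(x_i)$ to $\varphi(x_i/2)$, it stays in $[b_{i+1},a_{i+1}]$, and $x_i\Lambda(x_{i+1})$ increases from $1$ to $2$. If $i\le n$, then $e_i$ passes from $0$ to a value at least $b_m^2$. We can therefore choose $x_{i+1}$ in this range with $e_i^2=a_{m+i}$. If $i>n$, take $x_{i+1}=\varphi(x_i)$.

Use the policy $y_i=a_{m+i}$, with $\pi=1$ when $\xi_1<a_{\ell+1}$ and $\pi=0$ otherwise. Then $\mathbb E[c_i]=0$ for $i\le n$, and $\mathbb E[c_{n+1}]=a_{\ell+1}$. The expected value of the $i$th summand in $c_{n+2}$ is bounded by

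$$
\begin{cases}
x_i\Lambda(x_{i+1})\le2&\text{if }i<m,\\
a_i\Lambda(a_{i+1})=1&\text{if }m\le i<\ell,\\
a_\ell\log(1/a_{\ell+1})\le1&\text{if }i=\ell.
\end{cases}
$$

Hence $\mathbb E[c_{n+2}]\le0$. By (16),

$$
\operatorname{res}(x)\le a_{\ell+1}\le1/\exp_\ell(1/\epsilon-1),\qquad d(x,X^*)\ge\epsilon.
$$

Take $\epsilon=1/(1+\log_\ell(1/t))$. □

For square systems with $k=m\ge2$, the worst case is therefore exactly $2m-2$ logarithms. In the example, $\|\Gamma(x,\xi)\|=O(1/\xi_1)$, so the envelope has every moment of order less than one. The integrability required in Theorem 5.1 thus cannot be replaced by a lower moment.

## 6. Convergence of sample average solutions.

### 6.1. Generalized equations.

We return to the original variable $\xi$. Define

$$
\operatorname{res}_N(x)=d_\infty\Big(0,\frac1N\sum_{i=1}^N\Gamma(x,\xi^i)+G(x)\Big),\qquad X_N(\eta)=\{x\in X:\operatorname{res}_N(x)\le\eta\}.
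$$

The sample average is not convexified. Put $\eta_N=N^{-1/2}\log N$.

**Theorem 6.1.** *Let Assumption 3.1 hold.*

(i) *Suppose that* (B) *holds with constant $\kappa$, and let $\nu$ be as in Theorem 5.1. There are $c_1,c_3>0$ such that, for all $N$ and all $\epsilon>0$,*

$$
\operatorname{Prob}\{\mathbb D(X_N(0),X^*)>\epsilon\}\le c_1\exp(-c_3N\epsilon^{2/\nu}).\tag{17}
$$

*Moreover, there is a deterministic $\nu^*\in[\nu,\infty]$ such that, almost surely,*

$$
\frac{\log\mathbb H(X_N(\eta_N),X^*)}{\log N}\longrightarrow-\frac{\nu^*}2.\tag{18}
$$

*Here $\mathbb D(\varnothing,X^*)=0$ and $\log0=-\infty$.*

(ii) *Suppose that* (L) *holds with constant $\kappa$ and $k\ge2$, and let $\ell,\nu$ be as in Theorem 5.2. Then, almost surely,*

$$
\mathbb H(X_N(\eta_N),X^*)=O\big((\log_\ell N)^{-\nu}\big).
$$

*In the example of Theorem 5.3, this distance is almost surely at least $1/(1+\log_\ell N)$ for all large $N$.*

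*Proof.* The functions $\xi\mapsto\inf_{c\in\Gamma(x,\xi)}u^Tc$, indexed by $(x,u)\in X\times U$, are bounded by $\kappa$ and form a subanalytic family. They therefore form a Vapnik-Chervonenkis subgraph class [5, Chapter 5].

Let $\Delta_N$ be the largest absolute difference between their sample means and their expectations. It is a definable, hence measurable, function of the sample. By [23, Theorems 2.6.7 and 2.14.1], $\mathbb E[\Delta_N]=O(N^{-1/2})$. The bounded differences inequality gives

$$
\operatorname{Prob}\{\Delta_N>\mathbb E[\Delta_N]+t\}\le e^{-Nt^2/(2\kappa^2)}.
$$

By (7) and its sample counterpart, the residual of the convexified sample problem differs from $\operatorname{res}$ by at most $\Delta_N$.

By the Shapley-Folkman lemma, each point of $\sum_i\operatorname{conv}\Gamma(x,\xi^i)$ has a representation in which at most $k$ summands lie outside the sets $\Gamma(x,\xi^i)$. Replace these summands by elements of $\Gamma(x,\xi^i)$ of norm at most $\kappa$. Under (B), each coordinate of the average changes by at most $2k\kappa/N$. Under (L), it increases by at most that amount. Consequently, for suitable $c_1,c_2>0$ and all $t>0$,

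$$
\operatorname{Prob}\Big\{\sup_{x\in X}|\operatorname{res}_N(x)-\operatorname{res}(x)|>t\Big\}\le c_1e^{-c_2Nt^2}.\tag{19}
$$

Combining (19) with (11) proves (17).

By (19) and the Borel-Cantelli lemma, almost surely for all large $N$,

$$
X^*\subset\{\operatorname{res}\le\eta_N/2\}\subset X_N(\eta_N)\subset\{\operatorname{res}\le2\eta_N\}.
$$

It follows that

$$
\psi(\eta_N/2)\le\mathbb H(X_N(\eta_N),X^*)\le\psi(2\eta_N).\tag{20}
$$

Since $\psi$ is definable, $\log\psi(t)/\log t$ has a limit $\nu^*$, possibly infinite, as $t\downarrow0$. Under (B), Theorem 5.1 gives $\nu^*\ge\nu$, and (18) follows. Part (ii) follows from (20) and Theorems 5.2 and 5.3. □

**Remark 6.1.** Slow convergence also occurs with tolerance zero. Take $k=2$ in the example of Theorem 5.3. Put $x_i=a_i$, with $\epsilon$ chosen so that $a_{m+1}=N^{-2}$, and use $\pi=0$ in every scenario. With probability at least $1-1/N$, no observation has $\xi_1<N^{-2}$. The sum in $c_2$, restricted to $\xi_1\ge N^{-2}$, has expectation at most $m$. Markov's inequality therefore gives $x\in X_N(0)$ with probability at least $1/2-1/N$. By (16), $\|x\|\ge1/(1+\log_m(N^2))$ for large $N$.

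### 6.2. Stationary points of two-stage programs.

**Assumption 6.1.** *In* (1), *the set $X$ is nonempty, compact and convex. The set $X$, the continuously differentiable functions $f,g,h$, and the density of $\xi$ are subanalytic. There is a constant $\kappa$ such that, for almost all $\xi$:*

(a) *the second-stage problem has a KKT triple for every $x\in X$;*

(b) *these triples form a bounded set as $x$ ranges over $X$;*

(c) *$\|\hat\Phi(x,\xi)\|\le\kappa$ for all $x\in X$.*

Conditions (a)–(c) hold, for example, if $\xi$ has compact support, the second-stage feasible sets are nonempty and uniformly bounded, and the Mangasarian-Fromovitz constraint qualification holds at every feasible point.

For subanalytic data, (c) is no stronger than the exponential moment condition in [17, Theorem 6.2]. Indeed, by Proposition 2.1 and Puiseux expansion, the tail probability of $\sup_x\|\hat\Phi(x,\xi)\|$ either vanishes eventually or decays no faster than a power.

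**Theorem 6.2.** *Under Assumption 6.1, the set $X^\#$ is nonempty and the error bound* (4) *holds on $X$. There are $c_1,c_3>0$ such that, for all $N$ and all $\epsilon>0$,*

$$
\operatorname{Prob}\big\{(2)\text{ has a stationary point with }d(x,X^\#)>\epsilon\big\}\le c_1\exp(-c_3N\epsilon^{2/\nu}).
$$

*For semialgebraic data, $\nu$ depends only on the dimensions and on the number and degrees of the defining polynomials.*

*Proof.* Take $\Gamma=\hat\Phi$ and $G=\mathcal N_X$. Both mappings are subanalytic. In the semialgebraic case, quantifier elimination bounds their descriptions in terms of those of the data.

The normal cone has a closed graph. By (a), (b) and continuity of the KKT system, $\hat\Phi(\cdot,\xi)$ has nonempty values and a compact graph for almost all $\xi$. Together with (c), this makes $F=\mathbb E[\hat\Phi]$ upper semicontinuous with nonempty compact convex values [1]. Apply Kakutani's theorem to

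$$
(x,p)\mapsto\{\operatorname{proj}_X(x-p)\}\times F(x)
$$

on the product of $X$ and the ball of radius $\kappa$. A fixed point gives an element of $X^\#$.

Theorem 5.1 now yields (4). After the multipliers are scaled by $N$, the stationarity conditions of (2) state that each $(y^i,\lambda^i,\mu^i)$ is a second-stage KKT triple and that

$$
0\in\frac1N\sum_{i=1}^N\nabla_xL(x,y^i,\xi^i,\lambda^i,\mu^i)+\mathcal N_X(x).
$$

Thus $x\in X_N(0)$, and (17) applies. □

In particular, a sample of size $c_3^{-1}\epsilon^{-2/\nu}\log(c_1/\delta)$ suffices at confidence level $1-\delta$, whichever stationary point the solver returns.

### 6.3. Further remarks.

Theorem 5.1 also gives error bounds for other solution concepts. Let $\mathcal Q(x,\xi)$ be the second-stage optimal value, and assume that it is integrable and Lipschitz near $X$ with an integrable constant. Taking $\Gamma$ to be its Clarke subdifferential covers the optimality condition [17, (28)]. Taking $\Gamma=\{\mathcal Q-\min_X\mathbb E[\mathcal Q]\}$ and $G=\{0\}$ gives Hölder growth of the expected cost away from its minimizers.

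The assumption on the density cannot be relaxed to include untruncated Gaussians. Let $X=[0,1]$, let $\xi$ be standard normal, and minimize $y^2$ subject to $y\ge x\xi-1$. Then $\hat\Phi=\{2\xi\max(x\xi-1,0)\}$ is integrably bounded, and $X^\#=\{0\}$. The residual vanishes faster than every power of $x$. Every $x\in X$ with $x\max_i\xi^i\le1$ solves the sample problem, so the error is of order at least $(\log N)^{-1/2}$.

Hölder growth also fails for three stages. Let $\xi_1,\xi_2$ be independent and uniform on $(0,1)$. Choose $x\in[0,1]$ first, and choose $u\in[0,1]$ after observing $\xi_1$ but before observing $\xi_2$. Use the Lipschitz semialgebraic cost

$$
\frac{x^2}4+\xi_1u^2+\frac{xu^2}2-\frac{xu^2}{\max\{u,\xi_2\}}.
$$

Its mean over $\xi_2$ is $x^2/4+u^2(\xi_1-x/2-x\log(1/u))$. For $x>0$, this is minimized at $u=e^{-\xi_1/x}$. The first-stage objective is therefore $x^2e^{-2/x}/4$, which is flat at its unique minimizer $x=0$.

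Two questions remain open. The proof of Theorem 5.1 establishes a uniform exponent but gives no explicit value for it. For $k>m+1$, we have not determined the optimal number of logarithms in Theorem 5.2.
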